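# A short proof of the characterizations of intrinsically approximately convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Ngai and Penot relating intrinsic approximate convexity of a closed subset of a Banach space to first-order inequalities for its distance function. The same two estimates yield the theorem and the equivalences they deduced from it in Asplund spaces. For the Clarke subdifferential, they show that all the assertions of the theorem are equivalent in every Banach space, which answers a question in their paper.

*Mathematics Subject Classification.* 49J52, 46N10.

*Key words and phrases.* Approximately convex set, approximate monotonicity, distance function, subdifferential, variational principle.

## 1. Introduction

Convexity of a closed set can be tested with chords or with normals. When convexity is relaxed, it is natural to ask whether the two tests still agree. For approximately convex functions [11], the analogous question is treated in [3], [12]. For sets, conditions on normals are studied in [1], [4], [16], [17], [18], and a condition on paths in [8]. The condition on chords considered here is due to Ngai and Penot [13].

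Their central result, [13, Thm 4.5], compares that condition with five first-order properties of the distance function, for an abstract subdifferential. In [13, Cor. 4.7–4.9] its implications become equivalences when the space is Asplund. This is done in three stages:

- The Fréchet case rests on a lemma, drawn from [14] and [1], which approximates subgradients at points outside the set by subgradients at points of the set.
- The limiting case follows by taking weak* limits.
- The Clarke case follows from the representation of Clarke subgradients by limiting ones.

Just before [13, Cor. 4.9], the authors ask whether the Asplund assumption can be dropped in the Clarke case.

We prove the theorem and these three corollaries together, and we answer the question affirmatively. The triangle inequality leads directly from the chord condition to an estimate which implies all five first-order properties (Lemma 2.1). Conversely, to bound the distance from a point of a chord to the set, it is enough to have one subgradient which detects a third of that distance (Lemma 2.2). Thus no given subgradient has to be moved to the set, and no weak* limit or representation formula is needed. The formula of [13, Lemma 2.1] for the Clarke derivative is not needed either. Our tools are the Hahn–Banach theorem, Ekeland's principle and, in the Asplund case only, one application of the fuzzy sum rule.

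The theorem is proved in Section 3. Section 4 adds brief proofs of two companion results of [13]. We have not been able to consult the full texts of [16] and [17], and we claim no priority over them.

**Definition 1.1** ([13, Def. 4.1])**.** A subset $E$ of a normed space, with distance function $d_E$, is *intrinsically approximately convex* at $\bar x\in E$ if for every $\varepsilon>0$ there is $\rho>0$ such that
$$
d_E((1-t)x_1+tx_2)\le \varepsilon t(1-t)\|x_1-x_2\| \tag{1.1}
$$
for all $t\in[0,1]$ and all $x_1,x_2\in E$ in the open ball $B(\bar x,\rho)$.

## 2. Preliminaries

Unless stated otherwise, $X$ is a real Banach space, $E\subset X$ is closed and $\bar x\in E$. The closed unit ball of $X^*$ is written $\overline B_{X^*}$.

For a Lipschitz function $f$ on $X$, the Clarke derivative and subdifferential are
$$
f^\uparrow(x,v):=\limsup_{y\to x,\ s\to0_+}\frac{f(y+sv)-f(y)}{s},\qquad
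\partial^\uparrow f(x):=\{x^*\in X^*: x^*\le f^\uparrow(x,\cdot)\}.
$$
Since $f^\uparrow(x,\cdot)$ is sublinear and continuous, the Hahn–Banach theorem gives (see [2, Prop. 2.1.2])
$$
f^\uparrow(x,v)=\max\{\langle x^*,v\rangle: x^*\in\partial^\uparrow f(x)\}. \tag{2.1}
$$

Throughout, $\partial^?$ denotes any rule assigning a set $\partial^?f(x)\subset\partial^\uparrow f(x)$ to each Lipschitz function $f$ and each $x\in X$, subject to the condition

(M) $\ 0\in\partial^?f(x)$ whenever $x$ minimizes $f$.

These are the assumptions of [13, Thm 4.5]. Since $d_E$ is 1-Lipschitz, $\partial^?d_E(x)\subset\overline B_{X^*}$. One calls $X$ a *Lipschitz $\partial^?$-subdifferentiability space* if $\partial^?f$ has dense domain for every Lipschitz $f$.

The Fréchet subdifferential $\partial^-f(x)$ of a function finite at $x$ consists of the $x^*$ satisfying $\langle x^*,y-x\rangle\le f(y)-f(x)+o(\|y-x\|)$. For convex $f$ it is the subdifferential of convex analysis. The Fréchet normal cone is $N^-(E,x):=\partial^-\iota_E(x)$, where $\iota_E$ is $0$ on $E$ and $+\infty$ elsewhere. We recall the classical identity
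$$
\partial^-d_E(x)=N^-(E,x)\cap\overline B_{X^*}\qquad(x\in E). \tag{2.2}
$$
The inclusion $\subset$ is immediate. For the other one, let $x^*$ belong to the right side. Given $y\ne x$, choose $e\in E$ with $\|y-e\|\le d_E(y)+\|y-x\|^2$. As $y\to x$ we have $\|e-x\|=O(\|y-x\|)$, so
$$
\langle x^*,y-x\rangle\le\|y-e\|+\langle x^*,e-x\rangle\le d_E(y)+o(\|y-x\|).
$$

We quote two general principles.

*Ekeland's principle* [5]. Let $f$ be a real-valued, lower semicontinuous function, bounded below on a complete metric space $(M,d)$. Given $e_0\in M$ and $\lambda>0$, there is $e\in M$ which satisfies $f(e)\le f(e_0)$ and minimizes $f+\lambda d(\cdot,e)$.

*Fuzzy sum rule* ([6]; see [10, Thm 2.33]). Let $X$ be Asplund, that is, let every separable subspace of $X$ have a separable dual. Let $f:X\to\mathbb R\cup\{+\infty\}$ be proper and lower semicontinuous, let $g$ be convex and Lipschitz, and let $e$ minimize $f+g$. Then there are $u_n\to e$ with $f(u_n)$ finite, $y_n\to e$, $u_n^*\in\partial^-f(u_n)$ and $y_n^*\in\partial^-g(y_n)$ such that $\|u_n^*+y_n^*\|\to0$.

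The first lemma extends to base points outside $E$ the computation made for (a)⇒(b) in [13, Thm 4.5].

**Lemma 2.1.** *Suppose (1.1) holds for all $x_1,x_2\in E\cap B(\bar x,\rho)$ and $t\in[0,1]$. Then, for all $w\in B(\bar x,\rho/2)$ and $x\in E\cap B(\bar x,\rho)$,*
$$
d_E(w)+d_E^\uparrow(w,x-w)\le2\varepsilon\|x-w\|. \tag{2.3}
$$

*Proof.* Let $y\in B(\bar x,\rho/2)$, $s\in(0,1)$ and $e\in E\cap B(\bar x,\rho)$. From the identity
$$
y+s(x-w)=\big[(1-s)e+sx\big]+(1-s)(y-e)+s(y-w)
$$
and (1.1) we get
$$
d_E(y+s(x-w))\le\varepsilon s\big(\|x-y\|+\|y-e\|\big)+(1-s)\|y-e\|+s\|y-w\|.
$$
Points outside $B(\bar x,\rho)$ are farther from $y$ than $\bar x$ is. Hence the infimum of $\|y-e\|$ over the admissible $e$ is $d_E(y)$, which is at most $\|x-y\|$. Therefore
$$
\frac{d_E(y+s(x-w))-d_E(y)}{s}\le2\varepsilon\|x-y\|-d_E(y)+\|y-w\|.
$$
Take the upper limit as $y\to w$ and $s\to0_+$. □

Cases (ii) and (iii) of the second lemma are a rough form of the approximate projection theorems of [18], [9]; see also [7], [14]. Replacing a nearest point by an Ekeland point is the classical device behind the drop and petal theorems [15]. Here fixed constants suffice, which keeps the proof short.

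**Lemma 2.2.** *Assume one of the following:*

(i) *the domain of $\partial^?d_E$ is dense in $X$;*

(ii) *$\partial^?=\partial^\uparrow$;*

(iii) *$X$ is Asplund and $\partial^-\subset\partial^?$ on Lipschitz functions.*

*Then for every $w\in X\setminus E$ there are $u\in X$ and $u^*\in\partial^?d_E(u)$ such that*
$$
\|u-w\|\le2d_E(w),\qquad d_E(u)+\langle u^*,w-u\rangle\ge\tfrac13d_E(w). \tag{2.4}
$$
*In cases (ii) and (iii) one can take $u\in E$.*

*Proof.* In case (i), take any $u$ in the domain with $\|u-w\|\le d_E(w)/3$ and any $u^*\in\partial^?d_E(u)$. Then
$$
d_E(u)+\langle u^*,w-u\rangle\ge d_E(w)-2\|u-w\|\ge d_E(w)/3.
$$

For the other cases, apply Ekeland's principle to $\|\cdot-w\|$ on $E$, with $\lambda=1/3$ and $\|e_0-w\|<2d_E(w)$. We obtain $e\in E$, with $d_E(w)\le r:=\|e-w\|<2d_E(w)$, which minimizes on $E$ the function
$$
g(z):=\tfrac34\|z-w\|+\tfrac14\|z-e\|.
$$
This function is convex and 1-Lipschitz, and $g(e)-g(w)=r/2$.

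(ii) Minimality and the Lipschitz property give $d_E(z)\ge g(e)-g(z)$ for all $z\in X$. By convexity of $g$, it follows that $d_E(e+s(w-e))\ge sr/2$ for $s\in[0,1]$. Thus $d_E^\uparrow(e,w-e)\ge r/2$. Take $u:=e$, and let $u^*$ attain the maximum in (2.1) for the direction $w-e$.

(iii) Apply the fuzzy sum rule to $\iota_E+g$ at $e$. Then $u_n\in E$, $u_n^*\in N^-(E,u_n)$ and $\|y_n^*\|\le1$. By convexity,
$$
\langle-y_n^*,w-y_n\rangle\ge g(y_n)-g(w)\to r/2.
$$
As $\|u_n^*+y_n^*\|\to0$, we get $m_n:=\max(1,\|u_n^*\|)\to1$ and $\liminf_n\langle u_n^*,w-u_n\rangle\ge r/2$. Also $\|u_n-w\|\to r$. In view of (2.2), we may take $u:=u_n$ and $u^*:=u_n^*/m_n$ with $n$ large. □

## 3. Intrinsic approximate convexity

The labels below are those of [13, Thm 4.5]. We correct a misprint in (e). Formula (4.6) of [13] displays $\langle w^*,w-x\rangle$, whereas the proofs there use $\langle w^*,x-w\rangle$. With the displayed sign, (e) would fail for $E=\{0\}\subset\mathbb R$ and the usual subdifferentials.

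**Theorem 3.1.** *Let $E$ be a closed subset of a Banach space $X$, let $\bar x\in E$, and let $\partial^?\subset\partial^\uparrow$ satisfy (M). Consider the following assertions. Each of (b), (c), (d), (e) is to be preceded by "for every $\varepsilon>0$ there is a ball $U=B(\bar x,\delta)$, $\delta>0$, such that".*

(a) *$E$ is intrinsically approximately convex at $\bar x$.*

(b) *$d_E^\uparrow(x,x'-x)\le\varepsilon\|x'-x\|$ for all $x,x'\in E\cap U$.*

(c) *$\langle x^*,x'-x\rangle\le\varepsilon\|x'-x\|$ for all $x,x'\in E\cap U$ and $x^*\in\partial^?d_E(x)$.*

(c′) *There is $\alpha:E\times E\to[0,+\infty]$, with $\alpha(x,x')\to0$ as $x,x'\to\bar x$ in $E$, such that $\langle x^*,x'-x\rangle\le\alpha(x,x')\|x'-x\|$ for all $x,x'\in E$ and $x^*\in\partial^?d_E(x)$.*

(d) *$\langle x_1^*-x_2^*,x_1-x_2\rangle\ge-\varepsilon\|x_1-x_2\|$ for all $x_i\in E\cap U$ and $x_i^*\in\partial^?d_E(x_i)$, $i=1,2$.*

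(e) *$d_E(w)+\langle w^*,x-w\rangle\le\varepsilon\|x-w\|$ for all $w\in U$, $x\in E\cap U$ and $w^*\in\partial^?d_E(w)$.*

*Then*
$$
\text{(a)}\Leftrightarrow\text{(b)}\Rightarrow\text{(e)}\Rightarrow\text{(c)}\Leftrightarrow\text{(c}'\text{)}\Leftrightarrow\text{(d)}.
$$
*If $\partial^?d_E$ has dense domain, in particular if $X$ is a Lipschitz $\partial^?$-subdifferentiability space, then (e)⇒(a). All six assertions are equivalent if $\partial^?=\partial^\uparrow$, or if $X$ is Asplund and $\partial^-\subset\partial^?$.*

*Proof.* (a)⇒(b) and (a)⇒(e). Both follow from (2.3): take $w\in E$ for the first, and use $w^*\le d_E^\uparrow(w,\cdot)$ for the second.

(e)⇒(c). Assertion (c) is the case $w\in E$ of (e).

(c)⇔(c′)⇔(d). These formal steps are as in [13]. Given (c), let $\alpha(x,x):=0$ and, for $x'\ne x$, let $\alpha(x,x')$ be the supremum of $\langle x^*,x'-x\rangle/\|x'-x\|$ over $x^*\in\partial^?d_E(x)$. This function is nonnegative by (M) and satisfies (c′). The converse is immediate. Adding (c) for the pairs $(x_1,x_2)$ and $(x_2,x_1)$ gives (d) with $2\varepsilon$. Taking $x_2^*=0$ in (d), as (M) permits, gives (c).

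(e)⇒(a) in case (i) of Lemma 2.2, and (c)⇒(a) in cases (ii) and (iii). Given $\varepsilon>0$, take $\delta$ from the assumed assertion. Let $x_1,x_2\in E\cap B(\bar x,\delta/3)$, $t\in[0,1]$ and $w:=(1-t)x_1+tx_2$. We may suppose $w\notin E$. Take $u,u^*$ from Lemma 2.2, with $u\in E$ in cases (ii) and (iii), and consider the affine function
$$
\ell(x):=d_E(u)+\langle u^*,x-u\rangle.
$$
Every $x\in E$ satisfies
$$
\|x-u\|\le\|x-w\|+2d_E(w)\le3\|x-w\|.
$$
With $x=\bar x$ this shows that $u\in B(\bar x,\delta)$. The assumed assertion therefore applies at $u$, and gives $\ell(x_i)\le\varepsilon\|x_i-u\|\le3\varepsilon\|x_i-w\|$ for $i=1,2$. By (2.4),
$$
\tfrac13d_E(w)\le\ell(w)=(1-t)\ell(x_1)+t\ell(x_2)\le6\varepsilon t(1-t)\|x_1-x_2\|.
$$
This is (1.1) with $18\varepsilon$ in place of $\varepsilon$.

(b)⇒(a). Assertion (b) implies (c) for $\partial^\uparrow$, and we have just shown that this implies (a). □

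Averaging over the two endpoints is already used for (e)⇒(a) in [13], along a sequence of base points tending to $w$. The gain comes from noticing that the base point need not approach $w$, so that it can be placed in $E$.

Theorem 3.1 contains [13, Thm 4.5]. Its Clarke case is [13, Cor. 4.9] without the Asplund assumption. The next statement recovers [13, Cor. 4.7, 4.8]. In it, $\overline{\partial^-}f(x)$ denotes the limiting subdifferential, made of the weak* limits of bounded families of Fréchet subgradients at points tending to $x$.

**Corollary 3.2.** *Let $E$ be a closed subset of an Asplund space, let $\bar x\in E$, and let $\partial^?$ be $\partial^-$ or $\overline{\partial^-}$. Then the assertions of Theorem 3.1 are equivalent to one another and to each of the following, read with the same quantifiers on $\varepsilon$ and $U$:*

(f) *$\langle x^*,x'-x\rangle\le\varepsilon\|x^*\|\,\|x'-x\|$ for all $x,x'\in E\cap U$ and $x^*\in N^-(E,x)$;*

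(g) *$\langle x_1^*-x_2^*,x_2-x_1\rangle\le\varepsilon\max(\|x_1^*\|,\|x_2^*\|)\|x_1-x_2\|$ for all $x_i\in E\cap U$ and $x_i^*\in N^-(E,x_i)$, $i=1,2$.*

*Proof.* For Lipschitz $f$ we have $\partial^-f\subset\overline{\partial^-}f\subset\partial^\uparrow f$, because $\partial^-f\subset\partial^\uparrow f$ and $f^\uparrow(\cdot,v)$ is upper semicontinuous. So the last assertion of the theorem applies. By (2.2) and homogeneity, (f) and (g) are (c) and (d) for $\partial^-$. □

For an abstract subdifferential, neither (e)⇒(a) nor (c)⇒(e) holds without a further assumption.

**Example 3.3.** Let $E:=\{0\}\cup\{1/n:n\ge1\}\subset\mathbb R$ and $\bar x:=0$. As in [13, Example 4.2], midpoints of consecutive points show that (a) fails. Set $\partial^?f(x):=\{0\}$ when $x$ minimizes $f$. If $\partial^?f$ is taken empty elsewhere, then (e) holds. If instead $\partial^?f:=\partial^\uparrow f$ elsewhere, then (c) holds and $\partial^?d_E$ has full domain, so (e) fails by Theorem 3.1.

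## 4. Approximately convex sets and functions

A real-valued function $f$ is *approximately convex* at $\bar x$ [11] if for every $\varepsilon>0$ there is $\delta>0$ such that
$$
f((1-t)x+ty)\le(1-t)f(x)+tf(y)+\varepsilon t(1-t)\|x-y\|
$$
for all $x,y\in B(\bar x,\delta)$ and $t\in[0,1]$. A set $E$ is called approximately convex at $\bar x$ when $d_E$ is.

The characterization of such sets in [13, Thm 3.6] comes from a result on functions, applied to $d_E$. We include it for completeness, with the usual mean value argument (cf. [3], [12]). Following [13], $\partial^?$ is *Lipschitz-valuable* on $X$ if, for every Lipschitz $f$ and all $a,b\in X$, there are $c\in[a,b]$ and $c^*\in\partial^?f(c)$ with $f(b)-f(a)\le\langle c^*,b-a\rangle$.

**Proposition 4.1.** *Let $f$ be Lipschitz on $X$. In (B), (C), (D) the inequality is required, for every $\varepsilon>0$, for all $x,y$ in some ball $B(\bar x,\delta)$.*

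(A) *$f$ is approximately convex at $\bar x$.*

(B) *$f^\uparrow(x,y-x)\le f(y)-f(x)+\varepsilon\|y-x\|$.*

(C) *$\langle x^*,y-x\rangle\le f(y)-f(x)+\varepsilon\|y-x\|$ for all $x^*\in\partial^?f(x)$.*

(D) *$\langle x^*-y^*,x-y\rangle\ge-\varepsilon\|x-y\|$ for all $x^*\in\partial^?f(x)$, $y^*\in\partial^?f(y)$.*

*Then (A)⇒(B)⇒(C)⇒(D). If $\partial^?$ is Lipschitz-valuable on $X$, all four are equivalent.*

*Proof.* Fix distinct $x,y\in B(\bar x,\delta)$ and put $v:=y-x$. Under (A), for $z$ near $x$ and $s\in(0,1)$,
$$
s^{-1}\big(f(z+sv)-f(z)\big)\le f(z+v)-f(z)+\varepsilon\|v\|.
$$
The upper limit gives (B). Then (C) follows from $\partial^?\subset\partial^\uparrow$, and (D) by addition.

Assume (D) and the mean value property. For $0<s<t<1$ there are $p\in[x,x+sv]$, $q\in[x+tv,y]$, $p^*\in\partial^?f(p)$ and $q^*\in\partial^?f(q)$ such that
$$
\frac{f(x+sv)-f(x)}{s}+\frac{f(x+tv)-f(y)}{1-t}\le\langle p^*-q^*,v\rangle\le\varepsilon\|v\|.
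$$
The last inequality is (D), since $q-p$ is a positive multiple of $v$. Let $s\to t$ and multiply by $t(1-t)$ to obtain (A). □

**Remark 4.2.** Assertions (c), (c′), (e) of [13, Thm 3.6] are three ways of writing (C) for $f=d_E$. That statement also lists (D)⇒(C) without the mean value assumption, but some assumption is needed. Take the set of Example 3.3 and $\partial^?f(x):=\{0\}\cap\partial^\uparrow f(x)$. Then (D) is trivial. For $\varepsilon<1$, (C) fails when $x$ is the midpoint of two consecutive points of $E$ and $y$ is one of them.

Finally, [13, Thm 5.2] passes from an epigraph to the function by means of the subdifferential characterizations. It can be read off directly from Definition 1.1, which is unaffected by an equivalent change of norm.

**Proposition 4.3.** *Let $W$ be a normed space and let $f:W\to\mathbb R$ be Lipschitz near $\bar w$. If the epigraph $E$ of $f$ is intrinsically approximately convex at $\bar x:=(\bar w,f(\bar w))$, then $f$ is approximately convex at $\bar w$.*

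*Proof.* Use the norm $\|w\|+|r|$ on $W\times\mathbb R$. Let $L:=1+c$, where $c$ is a Lipschitz rate of $f$ near $\bar w$. The function $\varphi(w,r):=f(w)-r$ is nonpositive on $E$ and $L$-Lipschitz on some ball $B(\bar x,2\sigma)$. Hence $\varphi\le Ld_E$ on $B(\bar x,\sigma)$.

Given $\varepsilon>0$, apply (1.1) to $x_i:=(w_i,f(w_i))$, with $w_1,w_2$ close enough to $\bar w$. Since $\|x_1-x_2\|\le L\|w_1-w_2\|$, we get
$$
\begin{aligned}
f((1-t)w_1+tw_2)-(1-t)f(w_1)-tf(w_2)&=\varphi((1-t)x_1+tx_2)\\
&\le L^2\varepsilon t(1-t)\|w_1-w_2\|
\end{aligned}
$$
for all $t\in[0,1]$. □
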